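# Tolerance to Asynchrony Determines the Round Exponent of Distributed Feasibility for Finite Constraint Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of agents that must find a feasible point of an integer program, given that some point satisfies a tightened form of every constraint. Variables range over fixed finite sets and constraints come from a fixed finite list of types, so the setting covers every finite-template promise constraint satisfaction problem. Agents communicate only when they share a constraint, and message size and local computation are unrestricted. We first prove that the number of rounds needed on $n$ variables is always $n^{1/\alpha+o(1)}$, where $\alpha$ is a positive integer or infinite. For finite $\alpha$, a deterministic algorithm matches, up to polylogarithmic factors, a lower bound that also holds for randomized and quantum algorithms. Next, we show that $\alpha-1$ is exactly the number of crashes that asynchronous agents can tolerate when they merge different Slater points into feasible points without knowing the program. We then compute $\alpha$ for packing and covering constraints, where every finite value occurs. Finally, for two-sided linear constraints on a sufficiently large range, we show that the granularity margin separates polylogarithmic from polynomial round complexity.

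## I. Introduction

Distributed methods for integer programs commonly obtain feasibility by tightening. One assumes that the constraints can be met with some margin, and spends that margin on errors the agents cannot avoid [1], [3], [4]. Fina, Petersen, and Hale [1] take the margin from the theory of granular programs [2]. Their agents solve a regularized relaxation asynchronously, communicate only through shared constraints, and round their own variables.

Two questions underlie this design. For a given margin, how many rounds of communication does a feasible point require? And how much disagreement among asynchronous agents can that margin absorb? Analyzing one algorithm gives only sufficient conditions. We show that, when all algorithms are allowed, a single integer governs both questions.

Our main tool is a generalization of relaxing and rounding that we call a *blending rule*. It combines $d$ Slater points, using weights on which neighboring agents agree only approximately, and returns a feasible point. We show that a sufficiently fast distributed algorithm yields a blending rule, and that a blending rule yields a fast deterministic algorithm. We then show that blending rules also characterize crash-tolerant asynchronous protocols.

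We assume fixed finite domains and finitely many constraint types, which need not be linear. This is the setting of promise constraint satisfaction [5], [6]. Unlike in [1], the Slater point must lie in the given finite domain, and continuous variables are covered only after restriction to a fixed grid. We count rounds in the LOCAL model [7], which places no limit on message size or local computation.

The closest earlier result is due to Coiteux-Roy et al. [8]. They showed that coloring a $\chi$-chromatic graph with $c$ colors takes $n^{1/\alpha}$ rounds up to polylogarithmic factors, where $\alpha=\lfloor (c-1)/(\chi-1)\rfloor$, even with quantum communication. We reuse their strategy of pairing a decomposition into few classes with instances that are only locally solvable. Their constructions are specific to coloring, whereas ours give matching exponents for every finite template. No such classification holds for locally checkable problems in general: exponents between $1/2$ and $1$ occur there [9], and shared randomness can give an exponential speedup [10]. Other related work determines which constraint satisfaction problems anonymous networks can solve at all [11], and studies crashes within the LOCAL model [12]. We are not aware of an earlier equivalence between round exponents and asynchronous crash tolerance.

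Several ingredients are borrowed. Blending rules are parametrized families of polymorphisms, and our test program adapts the long-code construction [5], [6]. Rules of order two are close to the paths between projections in [13], and topology has been applied to polymorphisms in [14]. We also use ball carving [15], network decomposition [16], and the topological characterization of asynchronous computability [17]–[19].

For finite templates in the LOCAL model, our contributions are these:

- We show that the round exponent is $1/\alpha$, and that $\alpha-1$ is the crash tolerance of an asynchronous reconciliation problem (Theorem 1).
- We show that shared randomness and quantum communication give at most a quadratic speedup, up to polylogarithmic factors, even when $\alpha=\infty$ (Theorem 2).
- We give one deterministic algorithm that attains these bounds, with a suboptimality bound when variables can be fixed by constraints (Algorithm 1 and Theorem 4).
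- We find the exact trade-off between margin and exponent for packing and covering, and identify granularity as the threshold for two-sided rows on a large enough range (Theorems 5 and 6).

Section II states the problems and main results. Section III develops blending rules, and Section IV gives the algorithm. Section V treats linear constraints, and Section VI concludes.

**Notation and Terminology.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Floors and positive parts of vectors are taken entrywise. The vectors $e_j$ are the unit vectors, and $\mathbf 1$ is the all-ones vector. The geometric realization of a simplicial complex $\mathcal O$ is $|\mathcal O|$. A *heaviest vertex* of a point of $|\mathcal O|$ is one with largest barycentric coordinate. The letter $\kappa$ denotes an absolute constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the template.

## II. Formulating Distributed Feasibility

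**Definition 1 (Template).** A *template* consists of non-empty finite sets $A$ and $B$ and a finite list of *types*. A type of arity $k$ is a pair $(S,C)$ with $S\subseteq A^k$ and $C\subseteq B^k$. We require a map $\iota:A\to B$ that sends each $S$ into the corresponding $C$.

Here $C$ is a constraint and $S$ is its tightened form. A *program* has a finite set $V$ of variables and a set of constraints, each applying a type to a tuple of distinct variables. A point of $B^V$ is *feasible* if it satisfies $C$ in every constraint. A point of $A^V$ is a *Slater point* if it satisfies $S$ in every constraint. The subprogram *induced* on $U\subseteq V$ keeps the constraints whose variables all lie in $U$.

**Example 1.** Let $A=B=\{-R,\dots,R\}$. The row $f^Ty\le h$ with margin $\mu\ge0$ is the type with $S=\{y:f^Ty\le h-\mu\}$ and $C=\{y:f^Ty\le h\}$.

Fix a template with largest arity $k_0$, and set
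$$m=k_0|B|,\qquad c=8m|A|.$$

**Problem 1 (Distributed Feasibility).** Given a program with at most $n$ variables that has a Slater point, find a feasible point.

There is one agent per variable, and it must output that variable's value. It knows $n$, its own identifier of $O(\log n)$ bits, and the constraints containing its variable. Two agents are neighbors if they share a constraint, and $\rho$ denotes distance in this graph. In each round, every agent may send a message to every neighbor. Routing messages through constraint agents, as in [1], would double the number of rounds.

Our lower bounds use only the following property.

**Definition 2 (Local Algorithm).** An algorithm for size $n$ assigns a probability distribution on $B^V$ to every program with $V\subseteq[n]$. It is *$T$-local* if, for each $U\subseteq V$, the joint law of the outputs on $U$ depends only on $U$ and the constraints that contain a variable within distance $T$ of $U$. It *succeeds* if its output is feasible with probability at least $1/2$ whenever a Slater point exists.

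Every $T$-round algorithm is $T$-local, even with shared randomness, quantum messages, or prior entanglement [8], [20]. On programs without a Slater point, we stop it after $T$ rounds and give undecided agents a default value.

The second problem isolates the effect of asynchrony. Asynchronous agents may finish a computation with different solutions onboard, while the point that is implemented takes each block from a different agent.

**Problem 2 (Asynchronous Reconciliation).** Each of $N$ agents starts with a point of $A^V$. These are Slater points of one program, which the agents are not told. Each agent that does not crash must output a point of $B^V$. Every point assembled by taking each coordinate from one of the outputs must be feasible.

In Problem 2 the agents are deterministic, run at arbitrary speeds, and share read/write memory. There is no network and no time limit. The program is hidden because otherwise all agents could output one canonical solution.

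**Theorem 1 (Classification).** For every template there is $\alpha\in\{1,2,\dots\}\cup\{\infty\}$ with the following properties.

(a) For each fixed positive integer $d\le\alpha$, a deterministic algorithm solves Problem 1 in $O(n^{1/d}\log^\kappa n)$ rounds.

(b) If $\alpha<\infty$, then every $T$-local algorithm that succeeds for size $n$ has $T\ge c^{-2}n^{1/\alpha}-3$. This holds even for programs in which each variable occurs in $O(1)$ constraints.

(c) Let $N>t\ge0$. Problem 2 is solvable for every finite $V$ with up to $t$ crashes if and only if $t<\alpha$.

Thus, for $t\ge1$, an algorithm with $o(n^{1/t})$ rounds exists exactly when reconciliation tolerates $t$ crashes. Any such algorithm can then be replaced by a deterministic one with $O(n^{1/(t+1)}\log^\kappa n)$ rounds. The next result also constrains the case $\alpha=\infty$.

**Theorem 2 (At Most Quadratic Speedup).** For every template, if a $T$-local algorithm succeeds for size $n$, then a deterministic algorithm solves Problem 1 for size $n$ in $O((T+1)^2\log^{\kappa+1}n)$ rounds.

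Both theorems are proved at the end of Section IV.

## III. Blending Setup and Analysis

### A. Blending Rules

For integers $d\ge1$ and $r\ge2$, define the set of weight vectors
$$W_{d,r}=\{w\in\{0,\dots,r\}^d:\ \max_j w_j=r\}.$$
It has at most $d(r+1)^{d-1}$ elements. We call $w^1,\dots,w^k$ *close* if $\|w^i-w^{i'}\|_\infty\le1$ for all $i,i'$. Their *common support* is the set of $j$ such that $w^i_j>0$ for all $i$.

**Definition 3 (Blending Rule).** A tuple $(w^i,x^i)_{i\in[k]}$ of elements of $W_{d,r}\times A^d$, with repetitions allowed, is *admissible* for a type $(S,C)$ if the $w^i$ are close and
$$(x^1_j,\dots,x^k_j)\in S\quad\text{for every } j \text{ in their common support.}$$
A *$(d,r)$-rule* is a map $\Phi:W_{d,r}\times A^d\to B$ such that $(\Phi(w^i,x^i))_{i\in[k]}\in C$ for every type and every admissible tuple. We call $d$ its *order*, and define $\alpha$ as the supremum of the orders of all rules.

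The map $\iota$ gives a rule of order one. Fixing $w_d=0$ and any value of $x_d$ turns a rule of order $d$ into one of order $d-1$. Hence rules of every order $d\le\alpha$ exist.

Two maps connect weights with probability vectors:
$$p(w)=\frac{(w-\mathbf 1)_+}{\|(w-\mathbf 1)_+\|_1},\qquad q(\lambda)=\left\lfloor \frac{r\lambda}{\|\lambda\|_\infty}\right\rfloor\quad(\lambda\ge0,\ \lambda\ne0).$$
If $w^1,\dots,w^k$ are close with common support $J$, then
$$\operatorname{supp}p(w^i)\subseteq J,\qquad \|p(w^i)-p(w^1)\|_1\le\frac{2d}{r-1}.\tag{1}$$
Indeed, $w^i_j\ge2$ forces $j\in J$. The vectors $(w^i-\mathbf 1)_+$ have norm at least $r-1$ and differ by at most $d$, which gives the inequality.

Also $q(\lambda)\in W_{d,r}$ and $\operatorname{supp}q(\lambda)\subseteq\operatorname{supp}\lambda$. On a compact set of non-zero vectors, sufficiently near points have close images under $q$.

**Remark 1.** Relaxing and rounding corresponds to letting $\Phi(w,x)$ be an integer nearest to $p(w)^Tx$. Definition 3 allows any other way of combining the candidate values $x_1,\dots,x_d$.

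### B. Fast Algorithms Yield Blending Rules

The following is a form of the indistinguishability argument of [7], [8].

**Lemma 1.** Let $P$ be a program on $V$ with no feasible point. Suppose that $V_1,\dots,V_d\subseteq V$ satisfy:

(i) the subprogram induced on each $V_j$ has a Slater point;

(ii) for each constraint, some $V_j$ contains every variable within distance $T+1$ of its variables.

Then no $T$-local algorithm succeeds for any size $n\ge d|V|$.

*Proof:* See Appendix A. ∎

We apply this to a program whose feasible points encode blending rules.

**Lemma 2 (Extraction).** If a $T$-local algorithm succeeds for size $n$ and $c^d(T+3)^{d-1}\le n$, then a $(d,T+3)$-rule exists.

*Proof:* Put $r=T+3$. The *test program* has variables $(w,x,\ell)\in W_{d,r}\times A^d\times[m]$. For each type, each admissible tuple $(w^i,x^i)_i$, and all distinct $\ell_1,\dots,\ell_k$, it applies that type to $(w^i,x^i,\ell_i)_i$. Its variable set satisfies
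$$d|V|\le d^2m|A|^d(r+1)^{d-1}\le c^dr^{d-1}\le n.$$

Let $V_j$ consist of the variables with $w_j>0$. By admissibility, $(w,x,\ell)\mapsto x_j$ is a Slater point of the subprogram induced on $V_j$.

Given a constraint, choose $j$ with $w^1_j=r$. The weights of neighbors are close, so every variable within distance $T+1$ of the constraint has $w_j\ge r-T-2>0$. Both conditions of Lemma 1 hold. Since the algorithm succeeds, the test program must have a feasible point $z$.

Since $m=k_0|B|$, some value occurs at least $k_0$ times among $z_{(w,x,1)},\dots,z_{(w,x,m)}$. Let $\Phi(w,x)$ be such a value. For an admissible tuple, we can choose distinct $\ell_i$ one at a time with $z_{(w^i,x^i,\ell_i)}=\Phi(w^i,x^i)$. Feasibility of $z$ then shows that $\Phi$ is a rule. ∎

### C. Blending Rules and Asynchrony

A *colorless task* consists of finite complexes $\mathcal I$ and $\mathcal O$ and an inclusion-preserving map $\Delta$ from simplices of $\mathcal I$ to subcomplexes of $\mathcal O$. Agents whose inputs form a simplex $\sigma$ must produce outputs that form a simplex of $\Delta(\sigma)$.

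**Proposition 1 ([17], [18], [19, Chs. 4–5]).** Let $N>t$. A colorless task is solvable by $N$ asynchronous agents with read/write memory and up to $t$ crashes if and only if there is a continuous map $g$ from the $t$-skeleton of $\mathcal I$ to $|\mathcal O|$ such that $g(|\sigma|)\subseteq|\Delta(\sigma)|$ for each simplex $\sigma$ of that skeleton.

Problem 2 is such a task. Let $\mathcal I$ and $\mathcal O$ be the full simplices on $A^V$ and $B^V$. For $\sigma\subseteq A^V$, let $P(\sigma)$ be the program of all constraints whose tightened form holds at every point of $\sigma$. Then $\Delta(\sigma)$ consists of the sets of points all of whose coordinatewise mixtures are feasible for $P(\sigma)$.

**Theorem 3 (Blending Is Equivalent to Reconciliation).** Let $N>t\ge0$. Problem 2 is solvable for every finite $V$ with up to $t$ crashes if and only if a rule of order $t+1$ exists.

*Proof:* See Appendix B. ∎

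## IV. Distributed Algorithm

### A. Algorithm Definition

We split the network into $d$ classes of well-separated clusters. Each class supplies one of the $d$ points to be blended.

**Lemma 3 (Clusters).** Let $0<\varepsilon\le1$ and $\varepsilon^dn<1$. In $O(dr\varepsilon^{-1}\log^\kappa n)$ deterministic rounds, the agents can partition $V$ into $K_1,\dots,K_d$, and each $K_j$ into clusters, so that:

- each cluster has $\rho$-diameter $O(r\varepsilon^{-1}\log n)$;
- distinct clusters of the same $K_j$ are at distance greater than $4r$;
- $|V\setminus K_1|\le\varepsilon n$.

*Proof:* See Appendix C. ∎

Agent $v$ may also have a cost function $\varphi_v:A\cup B\to[0,1]$. For pure feasibility, take $\varphi_v=0$. The distance to the empty set is $\infty$.

**Algorithm 1: Distributed blending**

*Input:* a $(d,r)$-rule $\Phi$, and $\varepsilon$ as in Lemma 3.

1. Compute the clusters of Lemma 3.
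2. Each cluster $K$ collects the subprogram induced on $\{v:\rho(v,K)\le2r\}$. It selects a Slater point $y^K$ of this subprogram that minimizes $\sum_{v\in K}\varphi_v(y^K_v)$, and sends it to those agents.
3. For each $j\in[d]$, agent $v$ sets
$$w_j(v)=\min\big\{r,\ (2r-\rho(v,K_j))_+,\ \rho(v,K_1\cup\dots\cup K_{j-1})\big\}.$$
4. If $w_j(v)>0$, agent $v$ sets $x_j(v)=y^K_v$, where $K$ is the nearest cluster of $K_j$. Otherwise $x_j(v)\in A$ is arbitrary.
5. Agent $v$ outputs $z_v=\Phi(w(v),x(v))$.

### B. Feasibility, Round, and Suboptimality Bounds

**Theorem 4.** If the program has a Slater point, then Algorithm 1 outputs a feasible point in $O(dr\varepsilon^{-1}\log^\kappa n)$ rounds. Suppose in addition that $A\subseteq B$ and that $(\{a\},\{a\})$ is a type for each $a\in A$. Then every Slater point $y^*$ satisfies
$$\sum_v\varphi_v(z_v)\le\sum_v\varphi_v(y^*_v)+\varepsilon n.$$

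*Proof:* Step 2 is possible because Slater points restrict to subprograms. Steps 2–5 take $O(r\varepsilon^{-1}\log n)$ rounds, so Lemma 3 gives the round bound.

If $j$ is the least index with $\rho(v,K_j)\le r$, then $w_j(v)=r$. Hence $w(v)\in W_{d,r}$. Each $w_j$ changes by at most one between neighbors, so the variables $v_1,\dots,v_k$ of a constraint have close weights.

Let $j$ be in their common support. Then $v_1$ is within distance $2r-1$ of a cluster $K$ of $K_j$, and every $v_i$ is within distance $2r$ of $K$. By separation, they all use $K$ in Step 4. The constraint belongs to the subprogram solved by $K$, so $(x_j(v_i))_i\in S$. The tuple is therefore admissible, and $(z_{v_i})_i\in C$.

For the last claim, let $v$ lie in a cluster $K$ of $K_1$. Then $w(v)=re_1$, and the unary types force $z_v=y^K_v$. By Step 2, the cost of $z$ on $K_1$ is at most that of $y^*$. The remaining variables contribute at most $\varepsilon n$. ∎

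*Proof of Theorem 1:* Take $\alpha$ from Definition 3. Part (a) is Theorem 4 with a fixed rule of order $d$ and $\varepsilon=(2n)^{-1/d}$. Part (c) is Theorem 3.

For (b), no rule of order $\alpha+1$ exists. Lemma 2 then gives $c^{\alpha+1}(T+3)^\alpha>n$, and so $T+3>c^{-2}n^{1/\alpha}$. The argument uses success only on disjoint unions of subprograms of the test program. In these, the number of constraints containing a variable is bounded in terms of $\alpha$ and the template. ∎

*Proof of Theorem 2:* If $n<c$, the agents collect their whole connected component. Otherwise put $r=T+3$, and let $d\ge1$ be the largest integer with $c^dr^{d-1}\le n$. Then $d\le\log_2n$, and Lemma 2 provides a $(d,r)$-rule. By maximality, $n<c^{d+1}r^d\le(c^2r)^d$. Apply Theorem 4 with $\varepsilon=1/(c^2r)$. ∎

## V. Applications to Integer Linear Programs

We begin with rows of the kind that occur in assignment problems. Each variable may appear in any number of rows.

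**Problem 3 (Packing and Covering).** Fix integers $b\ge1$, $\mu\ge0$, and $k_0\ge b+\mu+1$, and let $A=B=\{0,1\}$. Each row involves at most $k_0$ variables. Covering rows $\sum_iy_i\ge1$ are not tightened. Packing rows $\sum_iy_i\le b+\mu$ are tightened to $\sum_iy_i\le b$.

**Theorem 5 (Margin versus Rounds).** The template of Problem 3 has $\alpha=1+\lfloor\mu/b\rfloor$.

*Proof:* Let $d=1+\lfloor\mu/b\rfloor$, let $r=3$, and set $\Phi(w,x)=\max\{x_j:w_j\ge2\}$. Consider an admissible tuple.

For a covering row, choose $j$ with $w^1_j=3$. Then $w^i_j\ge2$ for all $i$, and some $x^i_j$ equals one, so the row holds. For a packing row, every index used in any of the maxima lies in the common support. The outputs therefore sum to at most $db\le b+\mu$. Thus $\alpha\ge d$.

Now suppose that $\Phi$ is a rule of order $d+1$, and note that $d+1\le k_0$. Triangulate the probability simplex in $\mathbb R^{d+1}$ so finely that the vertices of each cell have close images under $q$.

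For a vertex $\lambda$, put $w=q(\lambda)$. The tuple $(w,e_j)_{j\in\operatorname{supp}w}$ is admissible for a covering row. We may thus label $\lambda$ by some $j\in\operatorname{supp}\lambda$ with $\Phi(w,e_j)=1$. By Sperner's lemma, some cell carries every label. This gives close vectors $w^1,\dots,w^{d+1}$ with $\Phi(w^j,e_j)=1$.

Since $(d+1)b\ge b+\mu+1$, there is a tuple of length $b+\mu+1$ that uses each $(w^j,e_j)$ at most $b$ times. It is admissible for a packing row, but its outputs sum to $b+\mu+1$. This is a contradiction. ∎

For $b=1$, margins $0,1,2,\dots$ therefore require $n,\ n^{1/2},\ n^{1/3},\dots$ rounds, up to polylogarithmic factors.

We next return to the margins used in [1].

**Problem 4 (Two-Sided Rows).** Let $A=B=\{-R,\dots,R\}$. Let $\mathcal F$ be a finite set of integer vectors, each with at least two entries, no zero entry, and greatest common divisor one. Each $f\in\mathcal F$ has an integer margin $\mu_f\ge0$. The types are untightened integer bounds on single variables, and the rows $f^Ty\le h$ and $-f^Ty\le h$ with margin $\mu_f$, for all $h\in\mathbb Z$.

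Only finitely many of these types are distinct. The enlarged inner parallel set of [1], [2] replaces $h$ by $h+\xi-\frac12\|f\|_1$ with $\xi<1$. The margin $\mu_f$ is at least this tightening for some $\xi<1$ exactly when
$$\mu_f\ge\lfloor\|f\|_1/2\rfloor.\tag{2}$$

**Theorem 6 (Granularity Is the Threshold).** Consider the template of Problem 4.

(a) If (2) holds for every $f\in\mathcal F$, then $\alpha=\infty$, and $O(\log^{\kappa+2}n)$ deterministic rounds suffice.

(b) If (2) fails for some $f$ with $k$ entries and $R\ge\|f\|_1$, then $\alpha\le k-1$. Every successful $T$-local algorithm then has $T=\Omega(n^{1/(k-1)})$.

*Proof:* See Appendix D. ∎

For general templates, no test as explicit as (2) can exist.

**Proposition 2.** It is undecidable whether a given template has $\alpha=\infty$, even given that either $\alpha=\infty$ or $\alpha\le2$.

*Proof:* See Appendix E. ∎

## VI. Conclusion

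For every finite template, the exponent of distributed feasibility in the LOCAL model is $1/\alpha$, where $\alpha-1$ is the number of crashes under which Slater points can be reconciled. One deterministic algorithm attains this exponent, and neither randomness nor quantum communication improves it.

Algorithm 1 solves its subprograms exactly, so it settles the number of rounds and says nothing about computation time or bandwidth. Two further questions remain open: whether the logarithmic factors can be removed, and whether $\alpha=\infty$ always implies a polylogarithmic number of rounds.

## Appendix

### A. Proof of Lemma 1

Give each constraint an index $j$ as in (ii). Run a $T$-local algorithm on $d$ disjoint copies of $P$. Whatever it outputs, every copy contains a violated constraint.

Choose $j_1,\dots,j_d\in[d]$ uniformly and independently of each other and of the output. Call a constraint in copy $s$ *selected* if its index is $j_s$. The probability that no selected constraint is violated is at most $(1-1/d)^d<1/2$. Fix $j_1,\dots,j_d$ for which this probability, now over the output alone, is less than $1/2$.

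Let $P'$ be the union over $s$ of the subprograms induced on $V_{j_s}$ in copy $s$, with the same identifiers. By (i), $P'$ has a Slater point. Let $U$ be the set of variables of the selected constraints. By (ii), every constraint containing a variable within distance $T$ of $U$ is present in $P'$. The outputs on $U$ thus have the same law in both programs. Hence the algorithm fails on $P'$ with probability greater than $1/2$. ∎

### B. Proof of Theorem 3

Put $d=t+1$. Points of the $t$-skeleton of $\mathcal I$ are probability vectors on $A^V$ with at most $d$ non-zero entries.

*From a protocol to a rule.* Take $V=A^d\times[m]$, and define $y^j\in A^V$ by $y^j_{(x,\ell)}=x_j$. Let $g$ be the map from Proposition 1. For a probability vector $\lambda\in\mathbb R^d$, put $G(\lambda)=g(\sum_j\lambda_j\delta_{y^j})$, where $\delta_y$ is the point mass at $y$.

Let $z(w)\in B^V$ be a heaviest vertex of $G(p(w))$. Its barycentric coordinate is at least $1/|B^V|$. By (1) and uniform continuity, we can choose $r$ so that, for close $w$ and $w'$, the vertex $z(w')$ has a positive coordinate in $G(p(w))$.

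Let $w^1,\dots,w^k$ be close with common support $J$, and put $\sigma=\{y^j:j\in J\}$. By (1), $G(p(w^1))\in|\Delta(\sigma)|$. All the $z(w^i)$ lie in the support of this point, so they form a simplex of $\Delta(\sigma)$.

Define $\Phi(w,x)$ as a value taken at least $k_0$ times by $z(w)_{(x,\ell)}$, $\ell\in[m]$. Given an admissible tuple, choose distinct $\ell_i$ with $z(w^i)_{(x^i,\ell_i)}=\Phi(w^i,x^i)$. Admissibility says that the constraint of the given type on $(x^i,\ell_i)_i$ belongs to $P(\sigma)$. Every mixture of the $z(w^i)$ satisfies it, so $(\Phi(w^i,x^i))_i\in C$.

*From a rule to a protocol.* Let $\Phi$ be a $(d,r)$-rule, let $V$ be finite, and fix an ordering of $A^V$. For a point $\pi$ of the skeleton, list its entries as $\pi_{(1)}\ge\pi_{(2)}\ge\cdots$, padded with zeros, and set
$$\lambda_j(\pi)=\pi_{(j)}-\pi_{(j+1)},\qquad j\in[d].$$
These functions are continuous. Since $\sum_jj\lambda_j(\pi)=1$, we have $\|\lambda(\pi)\|_\infty\ge1/d^2$.

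If $\lambda_j(\pi)>0$, then the set of the $j$ points of largest mass is unambiguous and lies in the support of $\pi$. Let $y^j(\pi)$ be its first element in the fixed ordering. Otherwise let $y^j(\pi)$ be arbitrary. Define $z(\pi)\in B^V$ by
$$z(\pi)_v=\Phi\Big(q(\lambda(\pi)),\ \big(y^1(\pi)_v,\dots,y^d(\pi)_v\big)\Big).$$

Subdivide the skeleton so finely that the vertices of each cell have close images under $q\circ\lambda$ and are at $\ell_\infty$-distance less than $1/(2rd^2)$. Let $\pi^1,\dots,\pi^k$ be vertices, possibly repeated, of a cell contained in $|\sigma|$.

If $j$ is in the common support of their weights, then $\lambda_j(\pi^1)\ge1/(rd^2)$. This gap forces all the $\pi^i$ to have the same $j$ points of largest mass. Hence the $y^j(\pi^i)$ all equal one point of $\sigma$.

For any constraint of $P(\sigma)$ on variables $v_1,\dots,v_k$, the arguments of $\Phi$ that define $z(\pi^1)_{v_1},\dots,z(\pi^k)_{v_k}$ are therefore admissible. So these values form a tuple in $C$. It follows that $z$ maps the vertices of the cell to a simplex of $\Delta(\sigma)$. Its piecewise linear extension is the map required by Proposition 1. ∎

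### C. Proof of Lemma 3

We first describe a sequential procedure. At the start of stage $j$, the variables outside $K_1\cup\dots\cup K_{j-1}$ are active. Visit the variables in any order.

When an active variable $v$ is visited, let $a(s)$ count the active variables within distance $s$ of $v$. Take the least $s\in\{0,4r,8r,\dots\}$ with $a(s+4r)\le(1+\varepsilon)a(s)$. The active variables within distance $s$ form a cluster of $K_j$. All variables within distance $s+4r$ become inactive for this stage.

Since $1\le a(s)\le n$, we have $s+4r\le L:=4r(1+\lceil\log_{1+\varepsilon}n\rceil)$, which gives the diameter bound. Later clusters of the stage are at distance greater than $4r$ from this one. Each stage leaves at most an $\varepsilon$-fraction of its initially active variables unclustered. Hence $|V\setminus K_1|\le\varepsilon n$, and no variable remains after $d$ stages.

A visit reads and changes only states within distance $L$. By [16], any $n$-vertex graph can be partitioned deterministically, in polylogarithmically many rounds, into parts of diameter $O(\log n)$ colored with $O(\log n)$ colors so that adjacent parts have different colors. Apply this to the graph joining variables at distance at most $2L$. One round on that graph costs $2L$ rounds of the network.

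Process the colors in order. Parts of one color have disjoint $L$-neighborhoods, so they can collect these neighborhoods and simulate their visits in parallel, in $O(L\log n)$ rounds. Summing over colors and stages gives the bound. ∎

### D. Proof of Theorem 6

(a) Given $d$, put $r=2+4dR\max_{f\in\mathcal F}\|f\|_1$, and let $\Phi(w,x)$ be an integer nearest to $p(w)^Tx$. Averaging and rounding preserve integer bounds, so the unary types are respected.

Consider an admissible tuple for the row $f^Ty\le h$. Since $p(w^1)$ is supported on the common support, $\sum_if_i\,p(w^1)^Tx^i\le h-\mu_f$. By (1) and (2),
$$\sum_if_i\Phi(w^i,x^i)\le h-\mu_f+\frac{2dR\|f\|_1}{r-1}+\frac{\|f\|_1}{2}<h+1.$$
The left side is an integer, so it is at most $h$. The same argument applies to $-f$. Thus $(d,O(d))$-rules exist for every $d$. Apply Theorem 4 with $\varepsilon=1/2$ and $d=\lceil\log_2n\rceil+1$.

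(b) Write $\mu=\mu_f$, so that $2\mu\le\|f\|_1-2$. The entries $f_1,\dots,f_{k-1}$ generate the integers modulo $f_k$. We may therefore choose $a_i\in\{0,\dots,|f_k|-1\}$ such that
$$M:=\sum_{i<k}\big(f_ia_i+(f_i)_+\big)\equiv\mu+1\pmod{f_k}.\tag{3}$$

Given $T$, let $L=2T+5$. Form a program with variables $y_{u,i}$ for $u\in\{0,\dots,L\}^{k-1}$ and $i\in[k]$. Whenever $u^1,\dots,u^k$ are corners of one unit cube of the grid, impose the two rows
$$-\mu\le\sum_if_i\,y_{u^i,i}\le\mu.$$
Their tightened forms say that the sum is zero. For $i<k$, also impose $y_{u,i}\le a_i$ when $u_i=0$, and $y_{u,i}\ge a_i+1$ when $u_i=L$.

*Local Slater points.* For $s\in\{0,1\}^{k-1}$, let $V_s$ contain the variables whose grid point has $u_i\ne L$ whenever $s_i=0$, and $u_i\ne0$ whenever $s_i=1$. A Slater point on $V_s$ is
$$y_{u,i}=s_i|f_k|\quad(i<k),\qquad y_{u,k}=-\operatorname{sgn}(f_k)\sum_{i<k}f_is_i.$$
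Its entries lie in $A$ because $R\ge\|f\|_1$. The variables within distance $T+1$ of a constraint cannot meet two opposite faces of the grid, so they lie in one $V_s$.

*Infeasibility.* Suppose that $y$ is feasible. Apply the Poincaré–Miranda theorem to the multilinear interpolations of $u\mapsto y_{u,i}-a_i-\frac12$, for $i<k$. It gives a unit cube on whose corners each $y_{\cdot,i}$, $i<k$, takes both a value at most $a_i$ and a value at least $a_i+1$.

Let $z$ be the value of $y_{\cdot,k}$ at one corner of this cube. Choosing the other corners to maximize and then to minimize the row gives
$$M+f_kz\le\mu,\qquad M-(\|f\|_1-|f_k|)+f_kz\ge-\mu.$$
Therefore
$$0\le\mu-M-f_kz\le2\mu-\|f\|_1+|f_k|\le|f_k|-2.$$
By (3), this integer is congruent to $-1$ modulo $f_k$, which is impossible.

Lemma 1 now shows that a successful $T$-local algorithm has $2^{k-1}k(2T+6)^{k-1}>n$. Thus $T=\Omega(n^{1/(k-1)})$, and Theorem 1(a) excludes $\alpha\ge k$. ∎

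### E. Proof of Proposition 2

Let $\mathcal K$ be a finite two-dimensional complex with vertices $b_1,b_2,b_3$ joined in pairs by simple edge paths. For non-empty $\sigma\subseteq[3]$, let $\mathcal K_\sigma$ be the corresponding vertex, the corresponding path, or all of $\mathcal K$, according as $|\sigma|$ is 1, 2, or 3. It is undecidable whether there is a continuous map $g$ from the triangle to $|\mathcal K|$ that sends each face $\sigma$ into $|\mathcal K_\sigma|$. This is the contractibility problem behind loop agreement [21].

Let $A=[3]$, let $B$ be the vertex set of $\mathcal K$, and let $\iota(a)=b_a$. For each $\sigma$, take the type with $S=\{(a,a,a):a\in\sigma\}$ and with $C$ the set of triples that span a simplex of $\mathcal K_\sigma$.

Suppose that $g$ exists, and fix $d$. Let $\Phi(w,x)$ be a heaviest vertex of $g(\sum_jp_j(w)e_{x_j})$. For an admissible triple, (1) shows that the three arguments of $g$ lie in the face $\sigma$, within distance $2d/(r-1)$ of the first. For large $r$, the three heaviest vertices then lie in one simplex of $\mathcal K_\sigma$, as in Appendix B. Hence $\alpha=\infty$.

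Conversely, let $\Phi$ be a rule of order three. On a sufficiently fine triangulation of the triangle, the vertex map $\lambda\mapsto\Phi(q(\lambda),(1,2,3))$ is simplicial and sends each face $\sigma$ into $\mathcal K_\sigma$. So $g$ exists. Thus $\alpha=\infty$ when $g$ exists, and $\alpha\le2$ otherwise. ∎
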